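\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{qst}[thm]{Question}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\Rlo}{\underline{\mathcal{R}}}
\newcommand{\Rhi}{\overline{\mathcal{R}}}

\title{Sequential Approval Voting on a Confirmation Network:\\ A Short Proof of the Exact Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a model of Babichenko, Dean and Tennenholtz in which truth-biased agents vote openly, one after another, to elect one of themselves, and ties follow the voting order. The model compares the popularity of the most popular agent with that of a subgame perfect winner. For approval voting, these authors placed the asymptotic worst-case ratio between $3/2$ and $2$. We give a simpler proof, which shows that the ratio is exactly $2$, for the best equilibrium as well as the worst. The lower bound uses an acyclic network of $2k$ agents and one lemma that identifies the winner. We also give a self-contained proof of their theorem on plurality voting, where the asymptotic ratio is at most $2$ for the best equilibrium and unbounded for the worst.
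\end{abstract}

\section{Introduction}

Suppose that a board must appoint one of its members as president. Every member wants the post, and failing that, wants it to go to a colleague whom he \emph{confirms}. The confirmations are common knowledge, and the members announce their ballots in a fixed order. How many fewer confirmations can the winner have than the most popular member? The following example contains the main idea of this paper.

\begin{exm}\label{exm:four}
Eight members use approval voting, in the order $b_4,b_3,b_2,b_1,c_1,c_2,c_3,c_4$, and a tie goes to the earlier member. Member $b_j$ confirms every $c_i$ except $c_j$, and member $c_j$ confirms everyone after him. So $c_1,c_2,c_3,c_4$ have $3,4,5,6$ confirmations. The equilibrium ballots are as follows.
\begin{center}
\begin{tabular}{l|cccccccc}
voter & $b_4$ & $b_3$ & $b_2$ & $b_1$ & $c_1$ & $c_2$ & $c_3$ & $c_4$\\ \hline
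confirms & $c_1c_2c_3$ & $c_1c_2c_4$ & $c_1c_3c_4$ & $c_2c_3c_4$ & $c_2c_3c_4$ & $c_3c_4$ & $c_4$ & --\\
votes for & $c_1c_2c_3$ & $c_1c_2$ & $c_1$ & $c_2c_3c_4$ & -- & $c_3c_4$ & $c_4$ & --
\end{tabular}
\end{center}
If $b_3$ were truthful, then $c_3$ would be one vote behind $c_4$ and would win by abstaining. To prevent this, $b_3$ withholds his vote from $c_4$, which brings $c_2$ within one vote of the top. Now $b_2$ faces the same danger, and he withholds his votes from $c_3$ and $c_4$. In the end each $c_i$ has three votes, and $c_1$ is elected with half the confirmations of $c_4$.
\end{exm}

\subsection{Related work}

Subgame perfect equilibria of open sequential elections, with voters distinct from candidates, were studied by Desmedt and Elkind~\cite{DE}, by Xia and Conitzer~\cite{XC}, and in~\cite{Paradoxes}. All three papers exhibit undesirable winners. Elkind~\cite{Elkind} recently proved that deciding the equilibrium winner is PSPACE-complete for a variant of plurality with restricted ballots. Selection from among the voters themselves, with simultaneous ballots, is the subject of Alon et al.~\cite{AFPT} and of Holzman and Moulin~\cite{HM}.

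The closest work is that of Babichenko, Dean and Tennenholtz~\cite{BDT}, who introduced the present model and proved the theorems that we revisit. We know of no later proof or improvement of them. We take several ideas from that paper: the truthfulness of disappointed voters, the notion of potential, the count behind the upper bounds, and the use of nested confirmation sets in plurality voting. The device of a chain of threats, each made by an agent who could win by abstaining, is also theirs~\cite[Proposition~6]{BDT}. Everything that we use is proved below.

\subsection{Our contribution}

The hard part of the approval theorem of~\cite{BDT} is the lower bound $3/2$. Its proof uses four classes of agents, including quadratically many padding voters, and an induction that identifies subgames of one network with the whole game on a smaller one. We replace it with the network of Example~\ref{exm:four}. This network needs no padding and no comparison between games, because one lemma names the winner after every relevant deviation. It also gives the optimal constant $2$, which answers a question of~\cite{BDT}.

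For plurality voting we follow the ideas of~\cite{BDT} and do not claim a shorter proof. We include that theorem for completeness, and we extend its negative part to networks in which every equilibrium has a large additive gap.

\subsection{The model}

A \emph{confirmation network} is a directed graph $G=(A,E)$ without loops on an ordered set of $n$ agents. Agent $x$ \emph{confirms} $y$ if $(x,y)\in E$. The agents vote publicly, in order. A ballot is any set of other agents in \emph{approval} voting, and a set of at most one other agent in \emph{plurality} voting. The winner is the earliest agent among those with the most votes.

An agent receives $1$ if he wins, $1/2$ if he confirms the winner, and $0$ otherwise. He also receives a truth-bias bonus $\epsilon^2f-\epsilon g$, where $f$ and $g$ count the confirmed and the unconfirmed agents on his ballot, and $0<\epsilon<1/(2n)$. The bonus therefore matters only between outcomes of equal value. A ballot is \emph{truthful} if it maximizes the bonus. In approval voting, the only truthful ballot is the set of all confirmed agents. In plurality voting, a truthful ballot names any one confirmed agent, or is empty if there is none.

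We consider pure subgame perfect equilibria (SPEs), which exist in every subgame by backward induction.

\subsection{Definitions and notations}

The \emph{popularity} $d(a)$ of an agent is his in-degree, and $\Delta_{in}(G)$ is the largest popularity. Let $W$ be the set of agents who win in some SPE. For $w\in W$, let $G_{-E_w}$ be $G$ without the edges leaving $w$. The \emph{additive gap} and the \emph{multiplicative ratio} of $w$ are
\[
\cl D(w)=\Delta_{in}(G_{-E_w})-d(w),\qquad \cl R(w)=\frac{\Delta_{in}(G_{-E_w})}{d(w)}.
\]
Let $\cl G_k$ be the family of networks in which $\cl D(w)\ge k$ for all $w\in W$. As in~\cite{BDT}, for each voting rule we put
\[
\Rlo=\lim_{k\to\infty}\ \sup_{G\in\cl G_k}\ \min_{w\in W}\cl R(w),\qquad
\Rhi=\lim_{k\to\infty}\ \sup_{G\in\cl G_k}\ \max_{w\in W}\cl R(w).
\]

A \emph{position} is a history of ballots. The \emph{potential} $\rho(a)$ at a position is the number of votes that $a$ has received, plus the number of agents who confirm him and have not yet voted. A truthful ballot raises no potential, and in approval voting it changes none. An agent is \emph{happy} with an outcome if he is the winner or confirms the winner.

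\subsection{Main results and paper organization}

In Section~\ref{sec:gap} we solve the general form of Example~\ref{exm:four}. In Section~\ref{sec:ratio} we deduce our main result, that $\Rlo=\Rhi=2$ in approval voting (Theorem~\ref{thm:approval}). This contains the bounds $3/2\le\Rlo\le\Rhi\le2$ of~\cite[Theorem~8]{BDT}. We then turn to plurality voting, where $\Rlo\le2$ and $\Rhi=\infty$ (Theorem~\ref{thm:plurality}, which is~\cite[Theorem~7]{BDT}). Section~\ref{sec:extension} serves only to place the plurality examples inside every family $\cl G_k$. Section~\ref{sec:discussion} lists open problems.

\section{The additive gap in approval voting}\label{sec:gap}

We begin with a consequence of truth bias that holds for both rules (cf.~\cite[Observation~3]{BDT}).

\begin{obs}\label{obs}
Suppose that an SPE elects $w$ from some position.
\begin{enumerate}
\item[(a)] On the equilibrium path from this position, every unhappy voter is truthful.
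\item[(b)] Agent $w$ finishes with at most $\rho(w)$ votes.
\item[(c)] If some remaining voter other than $w$ confirms somebody, then $\rho(w)>0$.
\end{enumerate}
\end{obs}

\begin{proof}
An unhappy voter cannot make his outcome worse, so he maximizes his bonus. This gives (a). Hence $w$ gets further votes only from agents who confirm him, which gives (b). If $\rho(w)=0$, the voter in (c) is unhappy and gives someone a vote, while $w$ gets none. This contradicts the election of $w$.
\end{proof}

For $k\ge4$, let $S_k$ be the network whose agents, in order, are
\[
b_k,\ b_{k-1},\ \dots,\ b_1,\ c_1,\ c_2,\ \dots,\ c_k,
\]
where $b_j$ confirms $\{c_i:i\ne j\}$ and $c_j$ confirms $\{c_i:i>j\}$. Every edge points forward in the order, $d(b_i)=0$, and $d(c_i)=k-2+i$. For the rest of this section the rule is approval.

At any position, let $M$ be the largest potential. The \emph{leader} is the earliest agent whose potential is at least $M-1$.

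\begin{lem}\label{lem:leader}
Consider a position of $S_k$ at which none of $c_1,\dots,c_k$ has voted. If the leader is $c_j$ and $b_j$ has already voted, then every SPE elects $c_j$ from this position.
\end{lem}

\begin{proof}
Fix an SPE. Consider the positions that arise if everyone votes truthfully until the turn of $c_j$. The potentials are the same at all of them. We show, from the last to the first, that $c_j$ is elected from each.

At his own turn, $c_j$ already has $\rho(c_j)\ge M-1$ votes. If he abstains, every later agent has potential at most $M-1$, and every earlier agent has potential at most $M-2$. By Observation~\ref{obs}(b) and the tie-breaking rule, none of them can then win. So $c_j$ is elected.

At an earlier position, the voter $x$ is $b_i$ or $c_i$ with $i<j$, so he confirms $c_j$. By induction his truthful ballot elects $c_j$. Another ballot can thus be optimal only if it elects $x$ himself. But then all later voters would be unhappy, hence truthful, and an agent of potential $M$ would finish with at least $M-1$ votes. This is impossible, since $x$ finishes with at most $\rho(x)\le M-2$ votes. So $x$ is truthful and $c_j$ is elected.
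\end{proof}

\begin{prop}\label{prp:staircase}
In approval voting, every SPE of $S_k$ elects $c_1$. His additive gap is $k-2$ and his ratio is $2-\frac1{k-1}$.
\end{prop}

\begin{proof}
Let $P_j$ be the position at the turn of $b_j$, after each $b_l$ with $l>j$ has voted for $\{c_1,\dots,c_{l-1}\}$. Agent $c_i$ has lost one unit of potential for each $l$ with $j<l<i$, so at $P_j$ we have
\[
\rho(c_i)=k-2+\min\{i,\,j+1\}.
\]
The ballot of $b_j$ cannot lower the potential of $c_j$, and raises it by at most one. It raises the potential of no other $c_i$. It leaves each $b_i$ with potential at most $1<k-2$, which is too low to be the leader. We prove by induction on $j$ that $c_1$ is elected from $P_j$.

After any ballot at $P_1$ we have $\rho(c_1)\ge k-1$ and $M\le k$. So $c_1$ is the leader, and he wins by Lemma~\ref{lem:leader}.

For $j\ge2$, the ballots of $b_j$ are of three kinds.
\begin{itemize}
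\item The ballot $\{c_1,\dots,c_{j-1}\}$ leads to $P_{j-1}$. It elects $c_1$, whom $b_j$ confirms.
\item A ballot that contains some $c_i$ with $i>j$ leaves $M=k-1+j$. The leader is then $c_j$, who wins by Lemma~\ref{lem:leader}, and $b_j$ is unhappy.
\item Any other ballot has a smaller bonus than the first, and by Observation~\ref{obs}(c) it does not elect $b_j$.
\end{itemize}
The first ballot is therefore the only optimal one, which completes the induction. Since $P_k$ is the initial position, $c_1$ wins. Finally, $d(c_1)=k-1$, and without the edges leaving $c_1$ the largest popularity is $2k-3$.
\end{proof}

\section{Bounds on the multiplicative ratio}\label{sec:ratio}

Both upper bounds come from the following count, which is due to~\cite{BDT}.

\begin{lem}\label{lem:count}
Under either rule, suppose that an SPE elects $w$, and that on its path every unhappy agent who confirms $m$ votes for $m$. Then at most $2d(w)$ agents other than $w$ confirm $m$.
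\end{lem}

\begin{proof}
At most $d(w)$ of these agents confirm $w$. The rest are unhappy and vote for $m$. Agent $m$ gets no more votes than $w$, who gets at most $d(w)$ by Observation~\ref{obs}(b).
\end{proof}

\begin{thm}\label{thm:approval}
In approval voting, $\Rlo=\Rhi=2$.
\end{thm}

\begin{proof}
By Observation~\ref{obs}(a), Lemma~\ref{lem:count} applies to every SPE and every $m$. Hence $\Rlo\le\Rhi\le2$. By Proposition~\ref{prp:staircase}, $S_k\in\cl G_{k-2}$, and the ratio of its only winner tends to $2$. Hence $\Rlo\ge2$.
\end{proof}

This completes the treatment of approval voting. In plurality voting an agent may have many truthful ballots, so the supporters of a popular agent may scatter their votes. The next lemma adapts the example of~\cite{BDT}. A \emph{crowd} consists of consecutive voters $v_1,\dots,v_N$ and a set $U=\{u_1,\dots,u_N\}$ of other agents, where $v_t$ confirms exactly $u_1,\dots,u_t$, the members of $U$ confirm nobody, and no agent after $v_N$ confirms a member of $U$.

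\begin{lem}\label{lem:crowd}
In plurality voting, let $q\ge2$ and $N\ge q+4$. Suppose that at the turn of $v_1$, agent $u_1$ has $q$ votes, the rest of $U$ have none, each $v_t$ has potential $0$, and all other agents have potential at most $1$. Then some SPE of this subgame elects $u_p$, where $p=N-q-2$.
\end{lem}

\begin{proof}
Let $v_t$ vote for $u_t$ when $t<p$, and let the $q+3$ voters $v_p,\dots,v_N$ vote for the \emph{target} $u_p$. If the first to deviate is $v_t$ with $t<p$, the target becomes $u_{t+1}$, and all of $v_{t+1},\dots,v_N$ vote for it. After any other deviation, and after the ballot of $v_N$, play any SPE.

If these instructions are followed, then after the ballot of $v_N$ the target has at least $q+3$ votes and everyone else has potential at most $q+2$. So the target wins. A voter who is told to vote for the target confirms it and gets his largest bonus. He cannot win himself, as his potential is at most $1<q$. A voter $v_t$ with $t<p$, before any deviation, also gets his largest bonus, and deviating only elects $u_{t+1}$, whom he does not confirm. So no deviation is profitable.
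\end{proof}

\begin{thm}\label{thm:plurality}
In plurality voting, $\Rlo\le2$ and $\Rhi=\infty$.
\end{thm}

\begin{proof}
Let $m$ be a most popular agent, and run backward induction so that a voter votes for $m$ whenever this is optimal. For an unhappy voter who confirms $m$ it is optimal, so Lemma~\ref{lem:count} gives $\Delta_{in}(G)\le2d(w)+1$ for the winner $w$. If $G\in\cl G_k$ with $k\ge2$, then $k\le\cl D(w)\le d(w)+1$, and so $\cl R(w)\le2+\frac1{k-1}$. Hence $\Rlo\le2$.

Next, take two agents who confirm all of $U$, followed by $v_1,\dots,v_N$ and then by $U$. Let the first two vote for $u_1$, and continue as in Lemma~\ref{lem:crowd} with $q=2$. These two are happy and truthful, and by Observation~\ref{obs}(c) they cannot win. So this play extends to an SPE. Its winner has popularity $7$, whereas $d(u_1)=N+2$, so the ratio is unbounded. Proposition~\ref{prp:teams} below shows that it remains unbounded within each $\cl G_k$, that is, $\Rhi=\infty$.
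\end{proof}

\section{The additive gap in plurality voting}\label{sec:extension}

In the last example, as in the corresponding example of~\cite{BDT}, another SPE elects the most popular agent. Such examples suffice if the limit defining $\Rhi$ is taken as $\Delta_{in}\to\infty$, an alternative offered in a footnote of~\cite{BDT}. The definition through $\cl G_k$ asks for more, namely that \emph{every} SPE has a large gap. We obtain this by attaching to a crowd a chain of threats like that of~\cite[Proposition~6]{BDT}.

Fix $k\ge2$. Let $q=k(k-1)$, $N\ge q+4$ and $L=N+q$. To a crowd, add agents $c_1,\dots,c_k$, where $c_i$ confirms only $c_{i+1}$ and $c_k$ confirms nobody. Add disjoint \emph{teams} $T_1,\dots,T_k$, where the members of $T_i$ confirm $c_i$, with sizes chosen so that
\[
d(c_i)=L+i-1.
\]
For $i\ge2$, the first $k$ members of $T_i$ are \emph{allies}, who also confirm all of $U$. Every other team member also confirms one private \emph{dummy}, who confirms nobody. There are $q$ allies, so $d(u_t)\le d(u_1)=L$. The order is
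\[
T_k,\ \dots,\ T_1,\ v_1,\dots,v_N,\ U,\ \text{the dummies},\ c_1,\dots,c_k.
\]

\begin{lem}\label{lem:beaten}
Consider a position at which $T_i$ has just finished voting. Let $H=\{c_i,\dots,c_k\}$, and let $M$ be the largest potential in $H$. No SPE elects a member of $H$ from this position if either
\begin{enumerate}
\item[(a)] some agent outside $H$ has potential at least $M$; or
\item[(b)] $i\ge2$, $\rho(c_{i-1})=M-1$, and all agents except $c_{i-1}$ and $c_i$ have potential at most $M-2$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix an SPE. When $i=1$, ignore all mentions of $c_{i-1}$ and $T_{i-1}$. Call the remaining team members and the $v_t$ \emph{ordinary}. We consider only positions reached by truthful ballots of ordinary voters. These voters confirm nobody in $H$, so the potentials in $H$ stay fixed. A \emph{contender} is an agent outside $H$ with potential at least $M$. The winner is always a contender, $c_{i-1}$, or a member of $H$. Indeed, if he is outside $H\cup\{c_{i-1}\}$, then $c_{i-1},\dots,c_k$ are truthful and some member of $H$ collects $M$ votes.

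Call $x$ the \emph{favourite} if he is the only contender, or if $x=c_{i-1}$ and (b) holds. We claim that a favourite $x$ is elected, except that $c_{i-1}$ may be elected instead when a member of $T_{i-1}$ is to move. We use backward induction.

Suppose that all ordinary voters have voted and that $x$ loses. The winner is then in $H\cup\{c_{i-1}\}$, so the remaining voters outside this set are truthful, and $x$ collects his full potential. If $x$ is the only contender, he thereby beats every other agent of this set. Under (b), he can win by abstaining. Both cases are contradictions.

Now let an ordinary voter $y$ be to move. If $y$ is happy, the winner is $x$, or the winner is $c_{i-1}$ and $y\in T_{i-1}$, as claimed. If $y$ confirms $x$, he must be happy: voting for $x$ keeps $x$ the favourite, and so by induction elects someone whom $y$ confirms (the members of $T_{i-1}$ are the first ordinary voters). An unhappy $y$ is therefore truthful and does not confirm $x$. Then $x$ remains the favourite, and the claim follows by induction.

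The claim settles (b). Under (a), suppose that a member of $H$ wins. All ordinary voters are then truthful. No contender survives their ballots, since he would collect $M$ votes and beat all of $H$. So the ballot of some ordinary voter $y$ eliminates all the contenders that are left. Thus $y$ confirms each of them, and each has potential exactly $M$. By voting for one of them, $y$ would make him the favourite and become happy, a contradiction.
\end{proof}

\begin{prop}\label{prp:teams}
In plurality voting, this network belongs to $\cl G_{k-1}$, and it has an SPE whose ratio is at least $N/(2q+3)$. For fixed $k$, this bound tends to infinity with $N$.
\end{prop}

\begin{proof}
Call a position \emph{regular} if $v_1$ has not yet voted, all ballots so far are truthful, and all allies so far have voted for $u_1$. At such a position $\rho(u_1)=L$, and $\rho(c_h)\le d(c_h)-k\le L-1$ for each $h\ge2$ whose team has voted.

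We first show that $c_i$ is not elected from a regular position at which a member of $T_i$ is to move. Suppose that he is, and follow the equilibrium path until $T_i$ has finished. If $r$ members of $T_i$ did not vote for $c_i$, then
\[
\rho(c_i)=L+i-1-r,\qquad \rho(c_h)\le\min\{L-1+r,\ L+i-r\}\quad\text{for }h>i.
\]
The last bound holds because $c_h$ already has $\rho(c_h)-1$ votes and $c_i$ wins. In each of the following cases, Lemma~\ref{lem:beaten} gives a contradiction.
\begin{itemize}
\item If $i=1$, then $M\le L\le\rho(u_1)$, so (a) holds.
\item If $i\ge2$ and $r\ge1$, then $M\le L+i-2\le\rho(c_{i-1})$, so (a) holds.
\item If $i\ge2$ and $r=0$, then $M=L+i-1$, all ballots have been truthful, and the potentials in $U$ are at most $L-k$. So (b) holds.
\end{itemize}

Next, we show by backward induction that every SPE elects a member of $U$ from every regular position. At the turn of $v_1$, Lemma~\ref{lem:beaten}(a) with $i=1$ excludes $c_1,\dots,c_k$. The other agents outside $U$ have potential at most $1$, while $u_1$ has $q\ge2$ votes. An ally in $T_i$ can elect a member of $U$ by voting for $u_1$, so he is happy. Neither he nor $c_i$ wins, so the winner is in $U$. When any other member of $T_i$ moves, $u_1$ has at least two votes, so neither this voter nor his dummy wins. Nor does $c_i$. The voter is therefore unhappy and truthful, and the next position is regular.

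The initial position is regular. So every SPE winner lies in $U$, and has gap at least $d(c_k)-L=k-1$.

Finally, let the allies vote for $u_1$ and the other team members vote for their dummies. Continue as in Lemma~\ref{lem:crowd}, and play any SPE after a deviation by a team member. Each team member gets his largest bonus, and he values all outcomes in $U$ equally. Suppose that one of them could gain by deviating, and consider the last such voter. His best ballot would give an SPE that elects an agent outside $U$ from a regular position, which is impossible. So we have an SPE. Its winner $u_p$ has popularity $q+(q+3)$, while $d(u_1)\ge N$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\noindent\textbf{Why the factor is two.}
Lemma~\ref{lem:count} splits the supporters of a popular agent into those who confirm the winner and those who do not. In $S_k$ both groups are almost as large as the lemma allows. The voters $b_2,\dots,b_{k-1}$ confirm the winner and desert $c_k$, while $b_1,c_2,\dots,c_{k-1}$ vote for $c_k$. The agents $c_2,\dots,c_{k-1}$ also supply the threats that cause the desertions, which is why no further agents are needed. The construction does use large out-degrees.

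\begin{qst}
What is the asymptotic ratio of approval voting on networks of bounded out-degree?
\end{qst}

\noindent\textbf{The best equilibrium in plurality voting.}
The gap that we guarantee in Section~\ref{sec:extension} is only $O(\sqrt{\Delta_{in}})$. It therefore does not settle the following question of~\cite{BDT}.

\begin{qst}
Is $\Rlo>1$ in plurality voting?
\end{qst}

\end{document}
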